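# On the Asymptotic Behavior of the LZ-78 Algorithm for Irrational Rotations and Other Sources of Linear Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LZ-78 algorithm parses $N$ letters of a periodic sequence into $\Theta(\sqrt N)$ phrases. We determine the number $c(N)$ of phrases when the sequence is generated by an irrational rotation and the partition consists of two arcs. If $q_k$ are the continued fraction denominators of the angle, then $c(N)\asymp\sqrt{q_kN}+N/q_{k+1}$ for large $N$ between $q_k^3$ and $q_{k+1}^3$. In particular, $c(N)$ has order $N^{2/3}$ infinitely often, for every angle. We then show that an arbitrarily small change of partition removes the exponent $2/3$. Every aperiodic stationary ergodic source of linear word complexity has an invertible measurable stationary recoding, altering an arbitrarily small fraction of the letters, for which $c(N)=N^{1/2+o(1)}$ almost surely. No sequence has a smaller exponent. It follows that the growth exponent of return times does not determine the compression exponent of LZ-78.

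## I. Introduction

The incremental parsing algorithm LZ-78 is due to Ziv and Lempel [1]. Its fine behavior at positive entropy has been analyzed by Louchard and Szpankowski [2] for memoryless sources and by Jacquet and Szpankowski [3] for Markov sources. At zero entropy the compression ratio tends to zero, and the question is how fast.

Jain and Bansal [4], [5] raised this question for the Sliding Window Lempel-Ziv (SWLZ) algorithm. They first compared SWLZ with LZ-78 on a periodic sequence. They then bounded the compression ratio of SWLZ on irrational rotations, using the return time theorem of Kim and Park [6]. Wu [7] has recently given rates for window-based algorithms under bounds on word complexity. We take up the other half of the comparison in [4]. What does LZ-78 do on a rotation, and do return times govern its rate as well?

The closest work on LZ-78 that we know is that of Lagarde and Perifel [8]. They bound the number of phrases from above by counting words, and our upper bound for arcs uses the same count. They also insert words that steer the parsing, chosen adaptively for particular starting positions. We borrow the idea of steering, but a stationary source requires words that work from an unknown starting position. Schürmann [9] discusses the Fibonacci and Feigenbaum sequences. The parsing displayed there for the latter, $1,0,11,1010,\dots$, is not closed under prefixes and so differs from LZ-78.

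We find the order of the number of phrases for every irrational angle and every arc, with absolute constants (Theorem 2). We then prove that every aperiodic stationary ergodic source of linear complexity is isomorphic to an arbitrarily close source on which LZ-78 has the same exponent as on periodic sequences (Theorem 3). This class includes the arc codings of all irrational rotations, and the aperiodic ergodic sources given by interval exchanges and primitive substitutions.

Section II fixes notation and explains the two competing exponents. Section III bounds the longest phrase and treats arcs. Section IV constructs and analyzes the recoding. Section V concludes.

## II. Motivation

Let $x=(x_i)_{i\in\mathbb Z}$ be a sequence over a finite alphabet. LZ-78 reads $x_1x_2\cdots$ and repeatedly cuts off the shortest word that is not yet a phrase. Thus the phrases are distinct, and every nonempty proper prefix of a phrase is an earlier phrase.

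Let $c=c(N)$ be the number of complete phrases in $x_1^N$. Since the $i$th phrase has length at most $i$,

$$c(N)\ge\sqrt{2N}-2. \tag{1}$$

The compression ratio has order $c(N)\log N/N$.

A periodic sequence has boundedly many words of each length, so (1) has the right order for it. Suppose instead that $x$ has $O(n)$ words of length $n$, which we call *linear complexity*. There are then $O(\ell^2)$ phrases shorter than $\ell$ and at most $N/\ell$ others, so

$$c(N)=O(N^{2/3}). \tag{2}$$

Where $c(N)$ falls between (1) and (2) depends on where the phrases start. Starts that are spread out produce many short phrases, while concentrated starts produce few long ones. Our tool for concentrating them is the following consequence of the parsing rule.

**Critical Observation 1.** If every occurrence of a word $v$ is followed by $0^\ell$, then the phrases beginning with $v$ appear in the order $v,v0,\dots,v0^\ell$. Longer ones appear only afterwards.

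## III. Phrase Lengths and Continued Fractions

**Critical Observation 2.** Let $y$ be a word, let $1\le s\le |y|$, and let $y^{(i)}$ be $y$ without its last $i$ letters. Suppose that no word has more than $D$ of $y^{(0)},\dots,y^{(s-1)}$ as suffixes. Then at most $|y|+Dc/s$ phrases end where an occurrence of $y$ ends.

*Proof.* At most $|y|$ such phrases are suffixes of $y$, and the others end with $y$. Deleting the last $i<s$ letters of one of the latter gives a phrase ending with $y^{(i)}$. This phrase and $i$ determine the original one. A given phrase arises in this way for at most $D$ values of $i$. ∎

**Theorem 1.** Suppose that $x$, $q$ and $D$ satisfy the following conditions.

(a) No word of length $q$ occurs more than $D$ times in a segment of $x$ of length $2q$.

(b) The occurrences of any word of length $q$ are preceded by at most $D$ different words of length $2q$.

Then the longest of the first $c$ phrases has length $\Lambda\le q+D(2q+Dc/q)$.

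**Proof of Theorem 1.** Assume $\Lambda\ge q$, and let $u$ consist of the first $q$ letters of a longest phrase. At least $\Lambda-q+1$ phrases begin with $u$. All but at most one of them follow another phrase, which ends where one of at most $D$ words $y$ of length $2q$ ends.

If a word has the suffix $y^{(i)}$ with $i<q$, its last $q$ letters occur in $y$ at a position determined by $i$. By (a), Critical Observation 2 therefore applies to each $y$ with $s=q$. Summing over $y$ gives the bound. ∎

Now let $\theta$ be irrational, with continued fraction denominators $q_j$. Write $\|t\|$ for the distance from $t$ to the nearest integer. We use two standard facts:

- $\|i\theta\|\ge\|q_j\theta\|>1/(2q_{j+1})$ for $0<i<q_{j+1}$.
- Any $q_j$ consecutive points of an orbit of the rotation meet every half-open arc of length $2/q_j$.

**Theorem 2.** Let $E$ be a half-open arc of the circle with $0<|E|<1$, and let $x_i=1_E(z+i\theta)$. There is $N_0(\theta,E)$ such that, for every $z$ and every $N\ge N_0$,

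$$c(N)\asymp\sqrt{q_kN}+\frac N{q_{k+1}},\qquad\text{where } q_k^3\le N<q_{k+1}^3.$$

The implied constants are absolute.

**Proof of Theorem 2.** Put $\Psi_j=\sqrt{q_jN}+N/q_{j+1}$.

*Upper bound.* Let $q=q_k$. The sequence has at most $2n$ words of length $n$. Hence it has at most $2q$ words of each length that have period $q$, where words of length at most $q$ are included. If $c_1$ phrases are of this form, their total length is at least $c_1^2/(4q)$. So $c_1\le2\sqrt{qN}$.

Every other phrase contains a position $i$ with $x_i\ne x_{i+q}$. Then $z+i\theta$ lies in one of two half-open arcs of length $\|q\theta\|$. Visits to either arc are at least $q_{k+1}$ apart. Therefore $c\le2\Psi_k+2$.

*Lower bound.* Let $q$ be any denominator with $2/q\le\min(|E|,1-|E|)$. The set $E\,\triangle\,(E+t)$ contains a half-open arc of length $\min(\|t\|,|E|,1-|E|)$. So two points that generate the same $q$ letters are within $2/q$ of each other.

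Any $q$ consecutive orbit points are $1/(2q)$-separated. An arc of length $4/q$ thus contains $O(1)$ of any $2q$ consecutive orbit points, which gives (a). Applied to the orbits of the two endpoints of $E$, the same fact gives (b). Theorem 1 now yields $\Lambda=O(q+c/q)$, with an absolute constant.

Choose $j$ with $q_j^2\le c<q_{j+1}^2$. For large $N$, (1) allows us to use both $q=q_j$ and $q=q_{j+1}$. Since $N\le(c+1)\Lambda$, we obtain $N=O(c^2/q_j)$ and $N=O(cq_{j+1})$. Hence $\Psi_j=O(c)$.

Finally, $\Psi_k\le2N^{2/3}$, whereas $\Psi_j\ge N^{2/3}$ for $j\ne k$. So $\Psi_k=O(c)$ in all cases. ∎

Let $\eta=\limsup_k\log q_{k+1}/\log q_k$ be the Diophantine type of $\theta$. It equals $1$ for almost every $\theta$.

**Corollary 1.** In the setting of Theorem 2,

$$\limsup_{N\to\infty}\frac{\log c(N)}{\log N}=\frac23,\qquad\liminf_{N\to\infty}\frac{\log c(N)}{\log N}=\frac{\eta+1}{2\eta+1},$$

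where the last fraction means $1/2$ if $\eta=\infty$. Moreover, $c(N)\asymp N^{2/3}$ if and only if $\theta$ has bounded partial quotients.

*Proof.* At $N=q_k^3$ we have $c\asymp N^{2/3}$. On $[q_k^3,q_{k+1}^3]$ the exponent of the first term of $\Psi_k$ decreases and that of the second increases. The terms agree at $N=q_kq_{k+1}^2$, where

$$c\asymp q_kq_{k+1}=(q_k/q_{k+1})^{1/3}N^{2/3}.$$

This is also where $\Psi_k/N^{2/3}$ is smallest, up to a factor of $2$. ∎

A sequence is *linearly recurrent* if, for some $K$, every word $u$ in it recurs with gaps at most $K|u|$. Durand, Host and Skau [10] prove that an aperiodic such sequence has linear complexity. They also prove that these gaps are at least $|u|/K$, and that each $u$ has at most $K(K+1)^2$ return words. Hence (a) and (b) hold for all $q$ with a single $D$. Taking $q=\lceil\sqrt c\,\rceil$ and using (2) gives the following.

**Corollary 2.** Every aperiodic linearly recurrent sequence, such as the Fibonacci or Thue–Morse sequence, has $c(N)\asymp N^{2/3}$.

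**Result 1.** For an irrational rotation with a partition into two arcs, the compression ratio of LZ-78 is $O(N^{-1/3}\log N)$. It has this order for infinitely many $N$, and for all large $N$ exactly when the partial quotients are bounded.

## IV. Convergence Rate of the Compression Ratio after Recoding

**Theorem 3.** Let $X$ be an aperiodic stationary ergodic source of linear complexity over a finite alphabet, and let $\epsilon>0$. There is a measurable, shift-commuting, almost surely invertible map $x\mapsto x'$ into sequences over the same alphabet, with $\Pr(x'_0\ne x_0)<\epsilon$, such that almost surely the LZ-78 parsing of $x'$ satisfies

$$c(N)\le\sqrt N\exp\!\big(C\sqrt{\log N}\,\log\log N\big)\qquad(N\ge N_0).$$

The constants $C$ and $N_0$ depend only on $X$ and $\epsilon$.

A long word $U$ is crossed by one phrase only after about $|U|$ earlier phrases have begun in the same way. In front of each occurrence of $U$ we shall write a *gadget* that concentrates the starts of phrases on a few positions. Different gadgets end in the same run of zeros, so they share the cost of learning $U$. This is done at every scale.

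Two letters of the alphabet are called $0$ and $1$. Put $M_k=2^{k^2}$. We use only levels $k\ge k_0$, where $k_0$ is sufficiently large. Implied constants may depend on $X$. A *cut* is a place between two letters, and the cut $t$ is the one just before $x_t$.

### A. Blocks of Boundedly Many Types

The next observation refines the decomposition along special words, which is familiar from the proof that systems of linear complexity have finite rank [11].

**Critical Observation 3.** For each $k\ge k_0$ one can choose disjoint intervals of $\mathbb Z$, called *$k$-blocks*, by a measurable shift-commuting rule, with the following properties for some constant $A$.

1. Their lengths lie between $M_k/k^A$ and $O(M_k)$. The gaps between them have length $O(M_k)$ and total density $O(k^{-10})$.
2. They have $O(1)$ *types*. The type of a $k$-block consists of its letters and the relative positions of all $j$-blocks, $j<k$, contained in it.

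*Proof.* Let $p(n)$ be the number of words of length $n$ with positive probability. Choose $n_k\in[M_k,2M_k)$ with $p(n_k+1)-p(n_k)=O(1)$. Call a word of length $n_k$ *special* if more than one letter can follow it. Divide $x$ into *pieces* at every cut preceded by a special word.

The *kind* of a piece is the preceding special word together with the first letter of the piece. There are at most $\sigma$ kinds, with $\sigma$ independent of $k$. The kind determines the piece, because its remaining letters are forced. Almost surely $x$ is not periodic on any half-line, so pieces have length $O(p(n_k))=O(M_k)$.

Put $A=10(\sigma+1)$. Since pieces have at most $\sigma$ lengths, there is $\lambda=\lambda_k\in[M_k/k^A,M_k/k^{10}]$ such that every piece is either *short*, of length at most $\lambda$, or *long*, of length at least $k^{10}\lambda$.

Consider a maximal chain of short pieces with cuts $t_0<\dots<t_r$, where $r\ge\sigma$. For $i\le r-\sigma$, two of $t_i,\dots,t_{i+\sigma}$ have the same special word. So $x$ has a period at most $\sigma\lambda$ on $[t_i-n_k/2,t_i)$.

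The Fine–Wilf theorem [12] says that a word with periods $q,q'$ and length at least $q+q'$ has period $\gcd(q,q')$. It follows that $x$ has a single least period $q\le\sigma\lambda$ on $[t_0-n_k/2,t_{r-\sigma})$. The same argument excludes infinite chains. Extend this interval to a maximal interval of period $q$, called its *stretch*, with left end $a$. Let $\ell$ be the number of the form $q2^e$ in $[\sigma\lambda,2\sigma\lambda)$.

The $k$-blocks are:

- the long pieces, with their last $\lceil\lambda\rceil$ letters removed;
- for each chain as above, the *cells* $[a+i\ell,a+(i+1)\ell)$ contained in $[t_0,t_{r-\sigma}-\lambda)$.

Each long piece and the chain after it leave $O(\lambda)$ letters uncovered. This proves property 1.

Now let $I$ be a $k$-block. The lower-level blocks in $I$ are determined by the letters within $O(M_{k-1})\le\lambda$ of $I$, together with the left ends of their stretches modulo their cell lengths.

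Suppose that $I$ comes from a long piece beginning at $t$. The stretch of a lower-level cell in $I$ begins after $t-n_k$. Otherwise the special word would recur one period after $t$, and the piece would not be long. So the kind of the piece determines the type of $I$.

Suppose that $I$ is a cell with stretch $W$. By the same reasoning, the kind of the long piece preceding its chain determines the left end of $W$, its period $q$ and its first $q$ letters. It therefore determines the letters near $I$. Lower-level cells with stretch $W$ are aligned with $I$, because their lengths divide $\ell$. Any other stretch, of period $q'$, overlaps $W$ in fewer than $q+q'$ letters, by Fine–Wilf. If it meets $I$, its left end can therefore be read from the letters of $W$.

Thus there are at most $2\sigma$ types. ∎

### B. The Recoding

At level $k$ put

$$m=\lfloor M_k/k^{A+20}\rfloor,\qquad g=16\lfloor m/4^k\rfloor,\qquad\gamma=2k^2,\qquad\delta=10^{-3}/\gamma .$$

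A *tag* is a word $101^i01$ with $i>4^{k_0}$. A *pass* is a word $Y0^aX0^b$, where $Y$ and $X$ are tags. We call $0^a$ its short run and $0^b$ its long run. A level-$k$ gadget is assembled as follows.

1. *Entry:* the pass $Y_0\,0^{g/16}X_0\,0^m$.
2. *Sweeps:* $S=100\gamma k^2$ consecutive sweeps. A sweep consists of one *stage* for each integer $\Delta$ of the form $\lfloor(1+\delta)^i\rfloor$, where $1\le(1+\delta)^i\le g/2$. That stage is the pair of passes
$$Y_r\,0^{g+\Delta}X_r\,0^m\;\,Y_{r+1}\,0^{g}X_{r+1}\,0^m,\qquad X_{r+1}=X_r. \tag{3}$$
3. *Exit:* the pass $Y_P\,0^gX_P\,0^{3m}$, followed by $Y_{P+1}0^g$.

Passes are numbered consecutively from $0$ to $P$. If a sweep has $Q$ passes, then $Q=O(k^4)$ and $P=SQ+1=O(k^8)$.

The *body* of a $k$-block is the block without its first $k^9m$ letters. The *children* of a $(k+1)$-block are the $k$-blocks contained in its body.

Make one level-$k$ gadget for each child of each type of $(k+1)$-block. There are $k^{O(1)}4^k$ such gadgets. Apart from the equality in (3), let all tags at all levels be different. Assigning them in increasing order gives level-$k$ tags of length at most $5^k$. Gadgets then have length at most $k^9m$.

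We assign a new word to the body of each type, recursively.

- At level $k_0$, keep the original letters, but replace every $4^{k_0}$-th letter by $0$.
- At level $k+1$, write on the body of each child the word already assigned to it, and write its gadget immediately before that body. Fill each remaining interval with a prefix of $0^g1\,0^g1\cdots$, called level-$k$ *filler*.

With probability $1-O(k^{-10})$, a given position lies in the body of a $k$-block that is a child of a $(k+1)$-block, and is at distance more than $M_k$ from the ends of the latter's body. By Borel–Cantelli, the bodies containing that position are eventually nested and exhaust $\mathbb Z$. Their words are consistent and define $x'$. Call these bodies, and the bodies of all their descendants, *live*.

The probability that $x'_0\ne x_0$ is $O(k_0^{-9})$, which is less than $\epsilon$ for large $k_0$. A run of more than $4^{k_0}$ ones occurs in $x'$ only as the middle of a tag, so tags occur only where they were written. A level-$k$ tag identifies the type of its $(k+1)$-block, and a $Y$-tag also identifies the position of that block. Hence $x'$ determines $x$.

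### C. Passage through a Gadget

Parse $x'$ up to the end $N$ of its $c$th phrase. A *boundary* is a cut at which a phrase begins or ends. An interval is said to contain the cuts at its two ends. Let $w_k$ be the number of live $k$-bodies containing a boundary.

In this subsection fix $k\ge k_0+2$, put $s=M_{k-2}$, and assume

$$c\le s^2. \tag{4}$$

Let $V$ be the word assigned to a type of level $k+1$. Let $G$ be a level-$k$ gadget in $V$ other than the first. The live bodies of this type supply *copies* of $V$ and $G$, ordered from left to right. Put

$$n=w_{k+1}\le c+1,\qquad K=\lfloor2n/m\rfloor+1,\qquad h_0=(PK+1)/\delta .$$

At most $n$ copies of $G$ contain a boundary. For large $k$ we have $s\le g/16$, and (4) gives $h_0\le g/8$.

**Critical Observation 4.** Each cut of $V$ at distance at least $4m$ from its beginning is a boundary in at most $5m$ copies. A phrase containing the word $X_P0^{3m}Y_{P+1}$ of a copy of $G$ also contains the $4m$-th letter of that copy of $V$.

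*Proof.* Every segment of $V$ of length $m$ contains $0^s$. Indeed, at least $m/3$ consecutive letters of it lie in a single level-$k$ gadget, filler or body. The first two cases are immediate. In the third case they contain a gadget of level $k-1$, whose long runs exceed $s$. Also, all runs of zeros in $V$ have length at most $m$, except the exit runs of length $3m$.

A word containing both $0^s$ and a nonzero letter has no period less than $s$. Let $y$ consist of the $4m$ letters before the given cut. If two of $y^{(0)},\dots,y^{(s-1)}$ were suffixes of one word, the longer would have such a period. So Critical Observation 2 applies with $D=1$. The cut is a boundary in at most $4m+s+1\le5m$ copies.

For a cut between the beginning of $Y_2$ and the beginning of $X_P$, the preceding $2m$ letters suffice. The bound is then $2m+s+1<3m$.

Suppose that a phrase containing $X_P0^{3m}Y_{P+1}$ starts in the latter range. More than $3m$ of its prefixes contain $X_P$. These are phrases starting at the same cut of $V$, which is impossible. If it starts earlier, but at distance at least $4m$ from the beginning of $V$, then more than $5m$ of its prefixes contain $Y_2$. This is impossible for the same reason. ∎

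For $r\ge1$, call the phrase containing $Y_r$ in a copy *light* if it starts in the preceding long run, and *heavy* if it contains the preceding tag $X_{r-1}$.

For $1\le r\le P$, at most $K$ phrases end with $X_{r-1}0^mY_r$. To see this, note that each has $m+1$ prefixes ending in that long run. These prefixes are distinct phrases, and at most two of them end in any one copy. Consequently:

$$\text{at most $K$ phrases that are heavy at $Y_r$ end at any given later cut of $G$.} \tag{5}$$

Call a copy of $G$ *regular* if it lies in $[1,N]$ and satisfies the following conditions.

- No boundary is strictly inside a tag.
- No run of a pass contains two boundaries.
- For $1\le r\le P$, no phrase that is heavy at $Y_r$ ends in the short run after $Y_r$.

Critical Observation 4 bounds the failures of the first condition. A failure of the second uses one of the phrases $0,00,\dots,0^{3m}$. Failures of the third are bounded by (5). Hence at most $Z$ irregular copies contain a boundary, where we may take

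$$m\le Z=k^{O(1)}(5^km+Kg). \tag{6}$$

Let $F_r(h)$ be the number of copies in which the phrase containing $Y_r$ is light and continues for at least $h$ letters after $Y_r$. This function is nonincreasing and at most $n$.

**Critical Observation 5.** We have $F_1(g/4)\le Z$, and

$$F_{r+1}(h+K)\le F_r(h)+Z\qquad(1\le r\le P,\ \ 0\le h\le g-K). \tag{7}$$

If $r$ is the first pass of a stage (3), and $d$ is an integer with $1\le d\le\Delta/2$, then

$$F_{r+1}(\Delta+K)\le\tfrac34F_r(\Delta+d)+\tfrac14F_r(\Delta-2d)+3Z. \tag{8}$$

*Proof.* We may take $h$ to be an integer. Let *column $a$* be the set of copies in which the phrase containing $Y_{r+1}$ starts exactly $a$ zeros after $X_r$. Let $\nu(a)$ be its size. Critical Observation 1 gives

$$F_{r+1}(h)=\sum_a(\nu(a)-h)_+\qquad(h\le g). \tag{9}$$

In a regular copy in column $a$, the preceding phrase contains $X_r$.

For $r=0$, that phrase starts at one of the $g/16+1$ cuts of the short run, or it contains $Y_0$. At most $16c/g\le g/16$ phrases end with $Y_00^{g/16}X_0$, as one sees by counting their prefixes. So each column has at most $g/4$ regular copies, and $F_1(g/4)\le Z$.

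Now let $r\ge1$. Let *row $j$* be the set of copies with a light phrase ending exactly $j$ zeros after $Y_r$. A row and a column have at most one regular copy in common, since together they determine the phrase containing $X_r$. By (5), a column has at most $K$ regular copies that are heavy at $Y_r$. Discard the irregular copies and those counted by $F_r(h)$. At most $h+K$ copies remain in each column, and (9) gives (7).

We turn to (8). Let $\rho(j)=F_r(j)-F_r(j+1)$ be the size of row $j$. It is nonincreasing along the short run, because prefixes of phrases are phrases. Put

$$\xi=\rho(\Delta-d),\qquad v_j=0^{g+\Delta-j}X_r .$$

In a regular copy in row $j$, the next phrase begins with $v_j$. For $j<\Delta$, the word $v_j$ occurs only in the first pass of the stage. For $j\ge\Delta$, it also occurs $j-\Delta$ zeros after $Y_{r+1}$.

*Claim 1. At most $Z$ regular copies lie in rows $[\Delta-d,\Delta)$ and columns $a\ge\xi$.*

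For such a row $j$, at most $\rho(j)+z_j\le\xi+z_j$ phrases begin with $v_j$, where $z_j$ counts those arising in irregular copies. We have $\sum_jz_j\le Z$. By Critical Observation 1, at most $z_j$ of these phrases equal $v_j0^a$ with $a\ge\xi$. This proves the claim.

*Claim 2. At most $d\xi/2+3Z$ regular copies lie in rows $[\Delta,\Delta+d)$ and columns $a<\xi$.*

Fix such a row $j$, and suppose that it has $i+1$ such copies. Their columns differ, so $i\le m$. Let the last of them lie in column $a$. Below, "earlier" means before this copy. Exactly $a$ phrases beginning with $v_j$ precede its phrase $v_j0^a$. At least $i$ come from the first pass. We show that nearly $i$ more come from the second pass.

Taking prefixes shows that every row $l<\Delta$ has at least $i$ earlier copies. Choose $i$ of them, and let $i_l$ be the number that are regular. By Critical Observation 1, the phrases $v_l0^\alpha$ with $\alpha<i_l$ all occur in the first passes of earlier copies. These are at least $\Delta i-Z$ phrases, in different copies. Hence at least $\Delta i-2Z$ of the $\Delta i$ pairs $(l,\alpha)$ with $l<\Delta$ and $\alpha<i$ are the row and column of an earlier regular copy.

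It follows that at least $i-4Z/\Delta$ columns each contain at least $\Delta/2\ge d$ earlier copies. For each such column $\alpha$, Critical Observation 1 shows that

$$0^{m-\alpha}\,Y_{r+1}\,0^{j-\Delta}$$

is a phrase in an earlier copy. Let $z'_j$ count those of these phrases that lie in irregular copies, so that $\sum_jz'_j\le Z$. Each of the others is followed by a phrase beginning with $v_j$ in the second pass. Therefore

$$\xi>a\ge2i-4Z/\Delta-z'_j .$$

Summing the resulting bounds on $i+1$ over the $d$ rows gives at most $d\xi/2+3Z/2+d$. Since $d\le m\le Z$, the claim follows.

Now discard the irregular copies, those counted by $F_r(\Delta+d)$, and those in the two claims. A column $a<\xi$ retains only heavy copies and copies in rows below $\Delta$. A column $a\ge\xi$ retains only heavy copies and copies in rows $[0,\Delta-d)\cup[\Delta,\Delta+d)$. In either case at most $\Delta+K$ copies remain. By (9),

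$$F_{r+1}(\Delta+K)\le F_r(\Delta+d)+d\xi/2+5Z. \tag{10}$$

Since $\rho$ is nonincreasing,

$$d\xi\le F_r(\Delta-2d)-F_r(\Delta-d)\le F_r(\Delta-2d)-2F_r(\Delta)+F_r(\Delta+d).$$

Substitute this in (10), and average the result with (7) for $h=\Delta$. This gives (8). ∎

**Critical Observation 6.** With $J=2h_0+K=k^{O(1)}K$, we have $F_{P+1}(J)\le4PZ$.

*Proof.* Put $B_i=n\max(0.99^ig^\gamma,h_0^\gamma)$. We show by induction on $i\le S$ that after $i$ sweeps, that is, for $r=1+iQ$,

$$F_r(h)\le B_ih^{-\gamma}+3rZ\qquad(h>0). \tag{11}$$

For $h\le h_0$ this follows from $F_r\le n$. For $h\ge g/2$ it follows from $F_1(g/4)\le Z$, (7) and $PK\le g/4$. For $i=0$ the remaining values also follow from $F_r\le n$.

For the inductive step, let $h_0<h<g/2$, so that $QK+1\le\delta h$. The next sweep has a stage with $(1-3\delta)h\le\Delta\le(1-\delta)h$. With $d=\lfloor125\delta h\rfloor$ we have $1\le d\le\Delta/2$ and

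$$\Delta+QK\le h,\qquad\Delta+d-QK\ge(1+121\delta)h,\qquad\Delta-2d-QK\ge(1-254\delta)h .$$

Apply (8) at the first pass of this stage and (7) at the other passes of the sweep. The error term grows by at most $3QZ$. The main term $B_ih^{-\gamma}$ is multiplied by at most

$$\tfrac34(1+121\delta)^{-\gamma}+\tfrac14(1-254\delta)^{-\gamma}.$$

As $k\to\infty$ this tends to $\tfrac34e^{-0.121}+\tfrac14e^{0.254}<0.987$. It is therefore below $0.99$ for $k\ge k_0$, which proves (11).

Since $0.99^Sg^\gamma\le1$ and $n\le2^\gamma$, we obtain $F_P(2h_0)\le1+3PZ$. One more application of (7) finishes the proof. ∎

### D. Counting the Phrases

**Critical Observation 7.** If $k\ge k_0+2$ and (4) holds, then

$$w_k\le k^{O(1)}\big(w_{k+1}+20^kM_k\big). \tag{12}$$

*Proof.* Consider the live $k$-bodies that contain a boundary. At most $n=w_{k+1}$ belong to first children, and at most two have a gadget not contained in $[1,N]$. For each gadget, at most $Z$ of the rest follow an irregular copy. For all others, the phrase containing $Y_{P+1}$ falls into one of three cases.

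- *It is heavy.* By Critical Observation 4, it contains the $4m$-th letter of the parent's body. It ends after $Y_{P+1}$ and no later than the end of the child's body. This happens at most once per parent, so at most $n$ times in all.
- *It is light and continues for at least $J$ letters.* This happens at most $4PZ$ times per gadget.
- *It is light and continues for $j<J$ letters.* The next phrase is then a prefix of $0^{g-j}U$, where $U$ is one of the $O(1)$ words assigned to $k$-bodies. There are $O(JM_k)$ such phrases, for all gadgets together.

There are $k^{O(1)}4^k$ gadgets. So (6) gives

$$w_k\le2n+2+k^{O(1)}\big(20^km+4^kKg+KM_k\big).$$

Now use $4^kg\le16m$, $M_k=k^{O(1)}m$ and $Km\le2n+m$. ∎

A parent has at least on the order of $4^k/k^{O(1)}$ children, but the factor in (12) is only polynomial in $k$. This saving gives the theorem.

**Proof of Theorem 3.** We may assume that $N$ is the end of a phrase. Let $\kappa=O(\sqrt{\log N})$ be the least integer with $M_\kappa\ge\sqrt N$. Let $k_1\le\kappa+2$ be the least integer with $c\le M_{k_1-2}^2$, and put $k_*=k_1-4$. By (1), $k_*$ tends to infinity with $N$.

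Bodies of level $\kappa+2$ are longer than $\sqrt N$, so $w_{\kappa+2}=O(\sqrt N)$. Apply (12) down to level $k_1$. For four more levels, apply the trivial bound $w_k\le2^{O(k)}w_{k+1}$. This gives

$$w_k\le\kappa^{O(\kappa)}\sqrt N\qquad(k_*\le k\le\kappa+2). \tag{13}$$

Every phrase belongs to at least one of the following four classes.

1. *Phrases inside a live $k_*$-body.* These are distinct subwords of $O(1)$ words of length $O(M_{k_*})$. For large $N$ their number is $O(M_{k_*}^2)\le M_{k_1-3}^2/2<c/2$.
2. *Phrases of the form $0^i$ or $1^i$.* There are at most $2\sqrt{2N}$.
3. *Other phrases inside a live $(k+1)$-body but inside no live $k$-body, where $k_*\le k\le\kappa+1$.* Each crosses an end of a live $k$-body, or a change of letter within the level-$k$ gadgets and filler. A $(k+1)$-body has $2^{O(k)}$ such cuts. So there are at most $2^{O(k)}w_{k+1}$ such phrases.
4. *Other phrases inside no live $(\kappa+2)$-body.* Each crosses an end of such a body, or a change of letter outside these bodies. Outside them, every tag and every $1$ of the filler is adjacent to at least $\sqrt N$ zeros. So there are $O(\sqrt N)$ such phrases.

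With (13), we obtain $c\le c/2+\kappa^{O(\kappa)}\sqrt N$, which is the required bound. ∎

A stationary coding of a process generated by a rotation is generated by the same rotation and a measurable partition. Theorem 3 and (1) therefore give the following.

**Result 2.** For every irrational $\theta$, every arc $E$ with $0<|E|<1$ and every $\epsilon>0$, there is a measurable set $E'$ with $|E\triangle E'|<\epsilon$ for which LZ-78 has compression ratio $N^{-1/2+o(1)}$ almost surely.

Finally, let $R_n(x)=\min\{l>0:x_1^n=x_{1-l}^{n-l}\}$ be the return time used in [4].

**Corollary 3.** The recoded source satisfies $\log R_n/\log n\to1$ almost surely.

*Proof.* The interval $[1,M_k]$ fails to lie in a live $(k+1)$-body with probability $O(k^{-9})$. Almost surely, it therefore lies in one for all large $k$. By the proof of Critical Observation 4, its word then has no period less than $M_{k-2}$. So $R_{M_k}\ge M_{k-2}$.

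That word belongs to a fixed set of $O(M_{k+1})$ words. By Kac's lemma, the integral of the return time over each cylinder is at most $1$. Hence the probability that the word is in this set and $R_{M_k}>M_{k+2}$ is $O(M_{k+1}/M_{k+2})$, which is summable. Thus $M_{k-2}\le R_{M_k}\le M_{k+2}$ for all large $k$. Monotonicity of $R_n$ completes the proof. ∎

Kim and Park [6] proved the same law for the Sturmian partition $\{[0,1-\theta),[1-\theta,1)\}$ when $\eta=1$. For almost every angle we thus have two isomorphic, arbitrarily close sources, both with $R_n=n^{1+o(1)}$. LZ-78 makes $N^{2/3+o(1)}$ phrases on one and $N^{1/2+o(1)}$ on the other.

## V. Conclusion

For a partition of the circle into two arcs, the continued fraction of the angle determines the number of LZ-78 phrases up to absolute constants, and the upper exponent is always $2/3$. This exponent depends on the partition. Every aperiodic stationary ergodic source of linear complexity can be slightly and invertibly recoded to attain the least possible exponent, $1/2$. In particular, the return time exponent used in [4] to bound the rate of SWLZ does not determine the rate of LZ-78.

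Our recoding is measurable, and we do not claim that it can be carried out with finite delay. We also do not know how far the factor $\exp(O(\sqrt{\log N}\log\log N))$ can be reduced, or whether an aperiodic stationary ergodic source can have $c(N)=O(\sqrt N)$.
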